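# Secret Sharing from Gaussian Sources: How Many Antennas Does the Dealer Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider secret sharing from a non-singular Gaussian source and one-way public communication, where the dealer observes a vector of dimension $d$ and each of $L$ participants observes a scalar. We ask how large $d$ must be for every access structure to have positive secret capacity when the covariance of the source may be tailored to the access structure. Our main result is that the answer is $\frac L2-\frac12\log L-\Theta(\log\log L)$. For participants with independent noises, we determine it up to an additive constant. We also show that a single source can serve all access structures if and only if $d>L/2$. This follows from a closed-form description of the capacities that one source can offer to the individual participants, each against the coalition of all the others.

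## I. Introduction

In secret sharing [1], [2], an access structure specifies which sets of participants must be able to recover a secret, and all other sets must learn nothing about it. Given private channels from the dealer to the participants, every monotone access structure can be realized.

Private channels can be replaced by noisy resources. Zou et al. [3] use a Gaussian broadcast channel, with either one antenna or $L$ antennas at the dealer. Rana, Chou, and Kwon [4] use scalar Gaussian observations and a one-way public channel, and find the secret capacity for every access structure. Their formula equals zero as soon as some unauthorized set estimates the dealer's observation as well as some authorized set. Like subsequent work on related models [5], [6], they regard the source as given.

In this paper, we regard the source as something to be designed. With a scalar dealer this freedom is of little use, since almost all access structures have zero capacity for every source in the model of [4] (Remark 1). A second antenna at the dealer already serves doubly exponentially many access structures (Example 1). We therefore ask *how many antennas the dealer needs before every access structure becomes possible*.

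Our converse attaches to each participant a regression leverage. The leverages sum to at most $d$, and a participant who outperforms the other participants combined has leverage above $1/2$. For the achievability part, we build nearly equiangular gain vectors whose lengths are matched to the access structure.

The closest earlier results concern multi-antenna wiretap channels. For independent Rayleigh gains and many antennas, Khisti and Wornell [7] show that the secrecy capacity to a single-antenna receiver vanishes when the eavesdropper has twice as many antennas as the sender. In the same regime, Geraci et al. [8] find that regularized channel inversion serves up to two mutually distrustful users per antenna. The ratio $2$ is thus known for large random channels with independent noises, when each user faces all the others. Our converse differs in that it holds for every covariance, including one chosen after the access structure. Under that freedom, the problem of one user against all the others needs only one antenna, so different hard instances are required. Our only coding tool is the key agreement theorem of Watanabe and Oohama [9].

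Our contributions are the following.

(i) For scalar participants and arbitrary covariance, the worst access structure needs $\frac L2-\frac12\log L-\Theta(\log\log L)$ antennas to have positive capacity.

(ii) With independent noises, it needs $\frac L2-\frac12\log L-\frac14\log\log L+O(1)$ antennas, however many antennas the participants have.

(iii) With arbitrary covariance and $2^{o(L)}$ antennas per participant, it still needs $\frac L2-o(L)$ antennas.

(iv) For scalar participants and every $L$, $d$, and public communication rate, we determine which individual capacities one source can guarantee.

Sections II and III give the notation and the model, and Section IV states the results. Sections V and VI contain the converse and achievability proofs, and Section VII lists open problems. The remaining proofs are in the appendices.

## II. Notation

Logarithms are in base 2, and $\llbracket a,b\rrbracket$ is the set of integers from $a$ to $b$. We write $A\preceq B$ when $B-A$ is positive semidefinite, and $\|A\|$ for the operator norm. For a set $\mathcal S$, we abbreviate $\mathcal S\cup\{l\}$ and $\mathcal S\setminus\{l\}$ as $\mathcal S+l$ and $\mathcal S-l$. Zero-mean random variables carry the inner product $\langle \xi,\eta\rangle\triangleq\mathbb E[\xi\eta]$. Implied constants are absolute.

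Let $\beta_m\triangleq\binom m{\lfloor m/2\rfloor}$. Then $\frac32\beta_m\le\beta_{m+1}\le2\beta_m$ for $m\ge1$, and $\beta_m=\Theta(2^m/\sqrt m)$. Hence
$$m_L\triangleq\min\{m:\beta_m\ge L\}=\log L+\tfrac12\log\log L+O(1).$$

## III. Problem Statement

Let $L\ge2$ and $\mathcal L\triangleq\llbracket1,L\rrbracket$. A *$(d,D)$-source* is a zero-mean Gaussian vector $(X,Y_1,\dots,Y_L)$ with non-singular covariance, where $X\in\mathbb R^d$ and $Y_l\in\mathbb R^D$. The model of [4] has $d=D=1$. The source has *independent noises* if the $Y_l$ are conditionally independent given $X$.

An access structure $\mathbb A$ is a family of subsets of $\mathcal L$ that is closed under supersets, contains $\mathcal L$, and does not contain $\emptyset$. Let $\mathbb U\triangleq2^{\mathcal L}\setminus\mathbb A$.

**Definition 1.** In a strategy of length $n$, the parties observe $n$ independent copies of the source. From $X^n$ and local randomness, the dealer computes a secret $S\in\llbracket1,\lceil2^{nR_s}\rceil\rrbracket$ and a public message $M$ of at most $n(R_p+o(1))$ bits. Each $\mathcal A\in\mathbb A$ computes an estimate $\widehat S(\mathcal A)$ from $(M,Y^n_{\mathcal A})$.

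**Definition 2.** The secret capacity $C_s(\mathbb A,R_p)$ is the supremum of the rates $R_s$ for which a sequence of strategies satisfies, for all $\mathcal A\in\mathbb A$ and $\mathcal U\in\mathbb U$,
$$\mathbb P[\widehat S(\mathcal A)\ne S]\to0,\qquad I(S;M,Y^n_{\mathcal U})\to0,\qquad \log\lceil2^{nR_s}\rceil-H(S)\to0 .$$

Let $\Sigma_{\mathcal S}$ be the conditional covariance of $X$ given $Y_{\mathcal S}$. After an invertible linear map, $Y_{\mathcal S}=H_{\mathcal S}X+W_{\mathcal S}$ with $W_{\mathcal S}$ standard Gaussian and independent of $X$. Then
$$\Sigma_{\mathcal S}^{-1}=\Sigma_\emptyset^{-1}+J_{\mathcal S},\qquad J_{\mathcal S}\triangleq H_{\mathcal S}^TH_{\mathcal S}.\tag{1}$$
With independent noises, $J_{\mathcal S}=\sum_{l\in\mathcal S}J_{\{l\}}$.

**Proposition 1.** *For any $R_p>0$, we have $C_s(\mathbb A,R_p)>0$ if and only if*
$$\Sigma_{\mathcal U}\not\preceq\Sigma_{\mathcal A}\quad\text{for all }\mathcal A\in\mathbb A,\ \mathcal U\in\mathbb U.\tag{2}$$

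*Proof.* See Appendix A. The proof also applies if the public rate is measured by $H(M)$, as in [4]. ∎

When (2) holds, we say that the source *supports* $\mathbb A$. Appending independent coordinates to $X$ or to the $Y_l$ does not affect (2).

**Definition 3.** Let $d^\star(L,D)$ be the least $d$ such that every access structure on $\mathcal L$ is supported by some $(d,D)$-source, which may depend on the access structure. Define $d^\star_{\rm ind}(L,D)$ in the same way using sources with independent noises.

## IV. Main Results

### A. Results for general access structures

**Theorem 1.** *For scalar participants,*
$$\frac{L-\log L}2-\frac{13}4\log\log L-O(1)\le d^\star(L,1)\le\frac{L-\log L}2-\frac14\log\log L+O(1).$$
*The lower bound holds for an access structure with $O(L\log^6L)$ minimal authorized sets, each of size $O(\log L)$.*

**Theorem 2.** *For independent noises and every $D\ge1$,*
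$$d^\star_{\rm ind}(L,D)=\frac{L-\log L}2-\frac14\log\log L+O(1).$$

For scalar participants, correlating the noises therefore saves only $O(\log\log L)$ antennas in the worst case. Combining correlation with vector participants does not change the leading term unless $D$ is exponential.

**Theorem 3.** *For every $D\ge1$, we have $d^\star(L,D)\ge\frac L2-\log D-O(\log L)$.*

*Proof of Theorems 1–3.* The lower bounds are proved in Section V and the upper bounds in Section VI. ∎

Many access structures are much easier than the worst case.

**Example 1.** Let $d=2$ and $Y_l=X_1+2^lX_2+W_l$, where $X_1$, $X_2$, and the $W_l$ are independent standard Gaussians. Fix $t\in\llbracket1,L-1\rrbracket$. Let $\mathbb A$ consist of all sets larger than $t$ and an arbitrary family of sets of size $t$.

The $(1,1)$ entry of $J_{\mathcal U}-J_{\mathcal A}$ is $|\mathcal U|-|\mathcal A|\le0$. Its $(1,2)$ entry is non-zero because binary expansions are unique. Hence this matrix is not positive semidefinite, and one source supports all $2^{\binom Lt}$ such structures.

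### B. Results for dictator access structures

Let $\mathbb D_l\triangleq\{\mathcal S\subseteq\mathcal L:l\in\mathcal S\}$. Here Participant $l$ must recover a secret that is hidden from all the others together. For $R_p>0$ and $\lambda\ge1$, define
$$\psi(\lambda)\triangleq\tfrac12\log\left(1+(\lambda-1)(1-2^{-2R_p})\right).$$
This is an increasing bijection from $[1,\infty)$ to $[0,\infty)$. The next theorem concerns $L$ separate secret-sharing problems posed on the same source.

**Theorem 4.** *Let $R_p>0$ and $\lambda_1,\dots,\lambda_L>1$. There is a $(d,1)$-source with $C_s(\mathbb D_l,R_p)\ge\psi(\lambda_l)$ for every $l$ if and only if*
$$\sum_{l\in\mathcal L}\frac{\sqrt{\lambda_l}}{1+\sqrt{\lambda_l}}<d.\tag{3}$$
*There is such a source with independent noises if and only if*
$$\sum_{l\in\mathcal L}\frac{\lambda_l}{1+\lambda_l}<d.\tag{4}$$

*Proof.* See Appendix B. ∎

Thus any positive capacity costs more than half an antenna, and any finite capacity costs less than one.

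**Corollary 1.** *For any $D$, some $(d,D)$-source supports all access structures on $\mathcal L$ if and only if $d>L/2$.*

*Proof.* Necessity is Lemma 2 below with $\mathcal S=\emptyset$ and $\mathcal T=\mathcal L$. If $d>L/2$, Theorem 4 with all $\lambda_l$ close to $1$ gives a source that supports every $\mathbb D_l$. Given $\mathcal A\in\mathbb A$ and $\mathcal U\in\mathbb U$, pick $l\in\mathcal A\setminus\mathcal U$. If $\Sigma_{\mathcal U}\preceq\Sigma_{\mathcal A}$, then $\Sigma_{\mathcal L-l}\preceq\Sigma_{\mathcal U}\preceq\Sigma_{\mathcal A}\preceq\Sigma_{\{l\}}$, a contradiction. ∎

**Example 2.** Let $d=2$, $D=1$, and $R_p\to\infty$. For three participants, the supremum over sources of $\min_lC_s(\mathbb D_l,R_p)$ tends to $1/2$ bit with independent noises and to $1$ bit with correlated noises. For four participants it is zero in both cases.

## V. Converse Proof of Theorems 1–3

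We first show that among any $2d$ participants, one is dominated by the others. We then build access structures in which a few participants decide which of the rest is needed, so that the source cannot sacrifice anyone.

Fix $\mathcal T\subseteq\mathcal L$, and let $\mathcal S$ be disjoint from $\mathcal T$. We say that $l\in\mathcal T$ is *dominated at* $\mathcal S$ if $\Sigma_{(\mathcal S\cup\mathcal T)-l}\preceq\Sigma_{\mathcal S+l}$.

When $D=1$, the coordinates of $X$ and the $Y_j$ form a basis of their span. For $\xi$ in this span, let $c_j(\xi)$ be the coefficient of $Y_j$. Let $\Pi_{\mathcal S}$ be the orthogonal projection onto
$$V_{\mathcal S}\triangleq\{\xi\in\operatorname{span}(Y_{\mathcal S\cup\mathcal T}):\xi\perp X,\ \xi\perp Y_{\mathcal S}\},$$
and define $t_l(\mathcal S)\triangleq c_l(\Pi_{\mathcal S}Y_l)$ for $l\in\mathcal T$. In statistical terms, $1-t_l(\mathcal S)$ is a leverage in generalized least squares.

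**Lemma 1.** *Let $D=1$.*

*(a) We have $\sum_{l\in\mathcal T}t_l(\mathcal S)\ge|\mathcal T|-d$.*

*(b) If $\theta^T\Sigma_{(\mathcal S\cup\mathcal T)-l}\,\theta\ge\lambda\,\theta^T\Sigma_{\mathcal S+l}\,\theta$ for some $\theta\ne0$ and $\lambda>1$, then $t_l(\mathcal S)<1/(1+\sqrt\lambda)$. In particular, $t_l(\mathcal S)\ge1/2$ implies that $l$ is dominated at $\mathcal S$.*

*Proof.* (a) Compute the trace of $\Pi_{\mathcal S}$ in the above basis. The projection annihilates $X$ and $Y_{\mathcal S}$, and $c_j$ vanishes on its range for $j\notin\mathcal S\cup\mathcal T$. Hence $\sum_lt_l(\mathcal S)=\dim V_{\mathcal S}$. This space is defined by $d+|\mathcal S|$ linear constraints in dimension $|\mathcal S|+|\mathcal T|$.

(b) Write $t=t_l(\mathcal S)$. We may assume $t>0$. Let
$$\xi\triangleq\Pi_{\mathcal S}Y_l,\qquad e\triangleq\theta^TX-\mathbb E[\theta^TX\mid Y_{\mathcal S+l}],\qquad a\triangleq-c_l(e).$$
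Then $\Pi_{\mathcal S}e=-a\xi$. Since $\theta\neq0$, we have $e\notin V_{\mathcal S}$, and so $a^2\|\xi\|^2<\|e\|^2$.

The coefficient of $Y_l$ in $e+(a/t)\xi$ is zero. This variable is therefore the error of a linear estimate of $\theta^TX$ from $Y_{(\mathcal S\cup\mathcal T)-l}$, which gives
$$\lambda\|e\|^2\le\left\|e+\frac at\xi\right\|^2=\|e\|^2+a^2\|\xi\|^2\,\frac{1-2t}{t^2}.$$
It follows that $t<1/2$ and $\lambda<1+(1-2t)/t^2=(1-t)^2/t^2$. ∎

**Lemma 2.** *For any $D$, if $|\mathcal T|\ge2d$, then some $l\in\mathcal T$ is dominated at $\mathcal S$.*

*Proof.* Conditioning on $Y_{\mathcal S}$ reduces the claim to $\mathcal S=\emptyset$. Suppose that every $l\in\mathcal T$ has a $\theta_l$ with $\theta_l^T\Sigma_{\mathcal T-l}\theta_l>\theta_l^T\Sigma_{\{l\}}\theta_l$. Replace each $Y_l$ by the non-zero scalar $\mathbb E[\theta_l^TX\mid Y_l]$. The source remains non-singular, the right-hand sides are unchanged, and the left-hand sides do not decrease. Lemma 1 then gives $|\mathcal T|-d<|\mathcal T|/2$, a contradiction. ∎

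We also need Warren's bound. Counting arguments of this kind are standard for span programs [10].

**Lemma 3** ([11], see also [12]). *A list of $s$ real polynomials of degree at most $\Delta\ge1$ in $v$ variables takes at most $(8e\Delta s)^v$ sign patterns in $\{-,0,+\}^s$.*

**Remark 1.** For $d=D=1$, the ordering of the numbers $\Sigma_{\mathcal S}$ is determined by the signs of at most $4^L$ polynomials of degree $O(L)$ in the covariance entries. By (2), each ordering supports at most $2^L$ access structures. Hence only $2^{O(L^3)}$ of the at least $2^{\beta_L}$ access structures can have positive capacity in the model of [4].

Our hard instances are versions of the monotone address function [13]. Let $\mathcal Z\triangleq\llbracket1,m\rrbracket$ and $\mathcal T\triangleq\mathcal L\setminus\mathcal Z$. An *address* is a subset of $\mathcal Z$ of size $\lfloor m/2\rfloor$. For a map $\pi$ from the $\beta_m$ addresses to $\mathcal T$, let $\mathbb A_\pi$ have the minimal authorized sets $\mathcal S+\pi(\mathcal S)$.

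No address contains another, so $(\mathcal S\cup\mathcal T)-\pi(\mathcal S)$ is unauthorized. Consequently,
$$\pi(\mathcal S)\text{ is dominated at some address }\mathcal S\ \Longrightarrow\ \mathbb A_\pi\text{ is not supported}.\tag{5}$$
In the rest of this section, $L$ is sufficiently large.

### A. Independent noises

Take $m=m_L$ and any surjective $\pi$. By (1), $l$ is dominated at $\mathcal S$ if and only if $J_{\{l\}}\preceq J_{\mathcal T-l}$, which does not depend on $\mathcal S$. If $2d\le L-m$, Lemma 2 therefore gives a participant who is dominated at every address. By (5), $d^\star_{\rm ind}(L,D)>(L-m_L)/2$, the lower bound of Theorem 2.

### B. Correlated noises and scalar participants

The dominated participant may now vary with the address. We show that some participant is dominated at many addresses, and that the possible sets of such addresses are few. The argument is modeled on the centerpoint theorem and on $\epsilon$-nets [14]. Let $\mathbb F_l$ be the set of addresses $\mathcal S$ with $t_l(\mathcal S)\ge1/2$.

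**Lemma 4.** *Let $D=1$.*

*(a) If $2d\le|\mathcal T|$, then $|\mathbb F_l|\ge\beta_m/(4m^2)$ for some $l\in\mathcal T$.*

*(b) As $d$, the source, and $l$ vary, $\mathbb F_l$ takes at most $2^{O(m^3)}$ values.*

*Proof.* Let $V\triangleq\{\xi\in\operatorname{span}(Y_{\mathcal L}):\xi\perp X\}$. For $j\in\mathcal L$, define $u_j,v_j\in V$ by
$$\langle u_j,\xi\rangle=\langle Y_j,\xi\rangle,\qquad\langle v_j,\xi\rangle=c_j(\xi)\qquad\text{for all }\xi\in V.$$
Then $V_{\mathcal S}$ is the orthogonal complement in $V$ of
$$E_{\mathcal S}\triangleq\operatorname{span}\left(\{u_j\}_{j\in\mathcal S}\cup\{v_j\}_{j\in\mathcal Z\setminus\mathcal S}\right).$$
With $\Phi_{\mathcal S}$ the orthogonal projection onto $E_{\mathcal S}$, we obtain
$$t_l(\mathcal S)=\langle v_l,u_l\rangle-\langle v_l,\Phi_{\mathcal S}u_l\rangle.\tag{6}$$

(a) All the $\Phi_{\mathcal S}$ are self-adjoint operators supported on one space of dimension at most $2m$. By (6), the convex hull $\mathcal K$ of the points $(t_l(\mathcal S))_{l\in\mathcal T}$ has dimension at most $m(2m+1)$.

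By Lemma 1(a), every point of $\mathcal K$ has coordinate sum at least $|\mathcal T|/2$. The convex sets $\{x\in\mathcal K:x_l<1/2\}$, $l\in\mathcal T$, thus have no common point. By Helly's theorem, some subfamily of at most $m(2m+1)+1\le4m^2$ of them has no common point. The corresponding sets $\mathbb F_l$ cover all addresses, which proves (a).

(b) Let $G$ be the Gram matrix of $u_l$, $v_l$, and the $2m$ vectors $u_j,v_j$ with $j\in\mathcal Z$. For each subfamily $I$ of the latter, consider
$$\det G_{I,I}\qquad\text{and}\qquad\det\begin{pmatrix}G_{I,I}&G_{I,u_l}\\G_{v_l,I}&\langle v_l,u_l\rangle-\frac12\end{pmatrix}.$$
The signs of the first determinants identify a basis $I$ of each $E_{\mathcal S}$ among its generators. For that $I$, the second determinant equals $(t_l(\mathcal S)-\frac12)\det G_{I,I}$ by (6). Hence $\mathbb F_l$ is determined by the signs of $2\cdot4^m$ polynomials of degree at most $2m+1$ in at most $(2m+2)^2$ variables. Lemma 3 applies. ∎

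Let $m$ be the least positive integer with $\beta_m\ge Lm^6$. Then $m=\log L+\frac{13}2\log\log L+O(1)$ and $\beta_m=O(L\log^6L)$. Choose the values of $\pi$ independently and uniformly in $\mathcal T$.

Consider the sets counted in Lemma 4(b) that have at least $\beta_m/(4m^2)$ elements. The probability that $\pi$ fails to map one of them onto $\mathcal T$ is at most
$$2^{O(m^3)}\,L\,\exp\left(-\frac{\beta_m}{4m^2L}\right)\le2^{O(m^3)}e^{-m^4/4}<1.$$
Fix a $\pi$ for which there is no such failure.

For any source with $2d\le L-m$, Lemma 4(a) now gives $l$ and $\mathcal S\in\mathbb F_l$ with $\pi(\mathcal S)=l$. By Lemma 1(b) and (5), the source does not support $\mathbb A_\pi$. Hence $d^\star(L,1)>(L-m)/2$, the lower bound of Theorem 1.

### C. Correlated noises and vector participants

We may assume $D\le2^L$. Let $m$ be the least integer with $\beta_m\ge L^5D^2$, so that $m\le2\log D+O(\log L)$. Let $d\triangleq\lfloor(L-m)/2\rfloor$. If $d<1$, Theorem 3 is trivial.

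Let $N\triangleq d+LD$, and let $\Gamma_{\mathcal A}$ be the covariance of $Y_{\mathcal A}$. The entries of
$$\det\Gamma_{\mathcal A}\,\det\Gamma_{\mathcal U}\,(\Sigma_{\mathcal A}-\Sigma_{\mathcal U})$$
are polynomials of degree at most $2N$ in the at most $N^2$ covariance entries of the source. This matrix is positive semidefinite if and only if the $d$ elementary symmetric functions of its eigenvalues are non-negative. By Lemma 3, the relation "$l$ is dominated at $\mathcal S$" takes at most $\exp(O(L^3D^2))$ forms as the $(d,D)$-source varies.

By Lemma 2, each form has a dominated participant at every address. A uniformly random $\pi$ avoids the dominated participants of a given form with probability at most $(1-1/L)^{\beta_m}\le\exp(-L^4D^2)$. By the union bound and (5), some $\mathbb A_\pi$ is supported by no $(d,D)$-source. This proves Theorem 3.

## VI. Achievability Proof of Theorems 1 and 2

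Fix $\mathbb A$ and let $L$ be large. We construct a $(d,1)$-source with independent noises that supports $\mathbb A$ and has $d\le(L-m_L)/2+O(1)$. This gives both upper bounds.

The idea is that, for nearly equiangular gains, each participant who is removed raises the leverage of every other by about $1/(2L)$. Participant $l$ can therefore start below $1/2$, provided that enough participants cancel out of every comparison in which $l$ is decisive.

### A. Construction of the source

Let $\mathbb B\triangleq\{\mathcal L\setminus\mathcal U:\mathcal U\in\mathbb U\}$. By monotonicity, every $\mathcal A\in\mathbb A$ meets every $\mathcal B\in\mathbb B$. Define
$$k_l\triangleq\min\left(\{m_L\}\cup\{|\mathcal A\cup\mathcal B|:\mathcal A\in\mathbb A,\ \mathcal B\in\mathbb B,\ \mathcal A\cap\mathcal B=\{l\}\}\right).$$

**Lemma 5.** *For $1\le j<m_L$, at most $2^{14}\beta_j$ participants have $k_l\le j$.*

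**Lemma 6.** *Let $L$ be sufficiently large. Let $|q_l|\le2(\log L)/L$ for $l\in\mathcal L$, where $\sum_lq_l$ is an integer with the parity of $L$. Then there is a symmetric orthogonal $L\times L$ matrix $Q$ with $\operatorname{tr}Q=\sum_lq_l$ such that, for all $l\neq j$,*
$$|Q_{ll}-q_l|\le\frac1L,\qquad\left|\sqrt L\,|Q_{lj}|-1\right|\le\frac1{\log L}.$$

These lemmas are proved in Appendices C and D. Let $\bar k$ be the average of the $k_l$. By Lemma 5,
$$L(m_L-\bar k)=\sum_{j=1}^{m_L-1}|\{l:k_l\le j\}|\le3\cdot2^{14}\beta_{m_L-1}=O(L).\tag{7}$$

Choose $c\in[9,11)$ such that $c-\bar k$ is an integer with the parity of $L$, and apply Lemma 6 with $q_l\triangleq(c-k_l)/L$. Then $(I+Q)/2$ is an orthogonal projection. By (7), its rank is
$$d=\frac{L+c-\bar k}2\le\frac{L-m_L}2+O(1).$$
Write $(I+Q)/2=HH^T$ with $H^TH=I_d$, and let $h_l^T$ be the rows of $H$. The source is $Y_l=h_l^TX+W_l$, where $X$ and the $W_l$ are independent and standard Gaussian.

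### B. Analysis of the source

Let $\mathcal A\in\mathbb A$, $\mathcal U\in\mathbb U$, and $\mathcal B=\mathcal L\setminus\mathcal U$. Suppose that $\Sigma_{\mathcal U}\preceq\Sigma_{\mathcal A}$. Since $J_{\mathcal U}=I-J_{\mathcal B}$, (1) gives
$$J_{\mathcal A}+J_{\mathcal B}\preceq I.\tag{8}$$

*Case 1: $\mathcal A\cap\mathcal B$ contains two participants $l\ne j$.* The left-hand side of (8) is at least $2(h_lh_l^T+h_jh_j^T)$. This matrix has the same non-zero eigenvalues as the principal submatrix of $I+Q$ on $\{l,j\}$. The largest is at least $1+\frac12(Q_{ll}+Q_{jj})+|Q_{lj}|>1$, contradicting (8).

*Case 2: $\mathcal A\cap\mathcal B=\{l\}$.* Choose $\mathcal T\subseteq(\mathcal A\cup\mathcal B)-l$ with $|\mathcal T|=k_l-1$. By (8), $2h_lh_l^T\preceq I-J_{\mathcal T}$. Since $k_l\le2\log L$, we have $\|Q_{\mathcal T\mathcal T}\|=O(L^{-1/2}\log L)$, so $I-J_{\mathcal T}$ is positive definite. Then
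$$\begin{aligned}
1&\ge2h_l^T(I-J_{\mathcal T})^{-1}h_l\\
&\overset{(a)}=1+Q_{ll}+Q_{l\mathcal T}(I-Q_{\mathcal T\mathcal T})^{-1}Q_{\mathcal Tl}\\
&\overset{(b)}\ge1+\frac{c-k_l-1}L+\frac{k_l-1}L\left(1-\frac3{\log L}\right)\\
&\overset{(c)}\ge1+\frac{c-8}L,
\end{aligned}$$
where (a) is the Woodbury identity, (b) uses Lemma 6 and the bound on $\|Q_{\mathcal T\mathcal T}\|$, and (c) uses $k_l\le2\log L$. This contradicts $c\ge9$.

Hence (2) holds, and the source supports $\mathbb A$.

## VII. Concluding Remarks

With scalar participants and one-way public communication, a Gaussian source needs about one dealer antenna per two participants to make every access structure possible. Tailoring the source to the access structure saves about $\frac12\log L$ antennas in the worst case.

Three questions remain open. The first is the coefficient of $\log\log L$ for correlated noises. The second is whether Theorem 3 is tight for exponential $D$. The third is the largest secret rate for a general access structure just above the threshold, since Theorems 1–3 address only whether the capacity is positive.

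## Appendix A: Proof of Proposition 1

Suppose that $\Sigma_{\mathcal U}\preceq\Sigma_{\mathcal A}$. By (1), $J_{\mathcal A}\preceq J_{\mathcal U}$, so $H_{\mathcal A}=FH_{\mathcal U}$ for some $F$ with $\|F\|\le1$. With fresh standard Gaussian noise $W'$, the vector $FY_{\mathcal U}+(I-FF^T)^{1/2}W'$ has the same joint law with $X$ as $Y_{\mathcal A}$. Thus $\mathcal U$ can run the decoder of $\mathcal A$, and Fano's inequality gives $C_s(\mathbb A,R_p)=0$.

For the other direction, we use the following result.

**Lemma 7** ([9, Theorem 1]). *Consider one-way key agreement from $X$ to $Y_{\mathcal A}$ against an eavesdropper with $Y_{\mathcal U}$. The error probability must vanish, and so must the difference between the length of the key $K$ and $H(K\mid M,Y_{\mathcal U}^n)$. The public rate $R_p$ and key rate $R_k$ are achievable if and only if, for some $\Lambda\succeq0$,*
$$R_p\ge\tfrac12\log\det(I+\Lambda\Sigma_{\mathcal A}),\qquad R_k\le\tfrac12\log\frac{\det(I+\Lambda\Sigma_{\mathcal U})}{\det(I+\Lambda\Sigma_{\mathcal A})}.$$

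In the notation of [9], $\Lambda=\Sigma_{x|u}^{-1}-\Sigma_x^{-1}$. Only the laws of $(X,Y_{\mathcal A})$ and $(X,Y_{\mathcal U})$ matter, so the two sets may overlap. The choice $\Lambda=(2^{2R_p}-1)\theta\theta^T/(\theta^T\Sigma_{\mathcal A}\theta)$ achieves
$$R_k=\psi\left(\frac{\theta^T\Sigma_{\mathcal U}\theta}{\theta^T\Sigma_{\mathcal A}\theta}\right)\tag{9}$$
whenever the ratio is at least $1$.

Assume (2), and give each pair $(\mathcal A,\mathcal U)$ its own block of $n$ samples. By (9), each block yields a key of positive rate at public rate $R_p/2$. Take $\rho\in(0,R_p/2)$ below all these key rates, and reduce every key modulo $2^k$, where $k=\lfloor n\rho\rfloor$. The resulting $k$-bit keys $K_{\mathcal A,\mathcal U}$ still have conditional entropy $k-o(1)$.

We combine the keys as in [15]. The dealer draws a uniform $k$-bit secret $S$ and publishes $S\oplus\bigoplus_{\mathcal U\in\mathbb U}K_{\mathcal A,\mathcal U}$ for every $\mathcal A\in\mathbb A$. The total public rate is at most $R_p$, and every authorized set decodes.

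Fix $\mathcal U$, and reveal to it all keys $K_{\mathcal A,\mathcal U'}$ with $\mathcal U'\ne\mathcal U$. Since the blocks are independent, its information about $S$ is at most
$$\sum_{\mathcal A\in\mathbb A}\left(k-H(K_{\mathcal A,\mathcal U}\mid\text{the message and }Y_{\mathcal U}^n\text{ in block }(\mathcal A,\mathcal U))\right)=o(1).$$
Hence $C_s(\mathbb A,R_p)>0$. ∎

## Appendix B: Proof of Theorem 4

Let $\lambda_l^\star$ be the least $\lambda\ge1$ with $\Sigma_{\mathcal L-l}\preceq\lambda\Sigma_{\{l\}}$. We first show that
$$C_s(\mathbb D_l,R_p)=\psi(\lambda_l^\star).\tag{10}$$
The problem is that of Lemma 7 with $\mathcal A=\{l\}$ and $\mathcal U=\mathcal L-l$. The dealer's local randomness can be treated as an extra independent coordinate of $X$, which leaves $\lambda_l^\star$ unchanged. Achievability follows from (9).

For the converse, choose coordinates with $\Sigma_{\{l\}}=I$. We have $\Sigma_{\mathcal L-l}\preceq\Sigma_\emptyset$, and $\Sigma_\emptyset-I$ has rank at most one. Hence $\Sigma_{\mathcal L-l}\preceq I+(\lambda_l^\star-1)vv^T$ for some unit vector $v$. Every feasible $\Lambda$ satisfies $I+\Lambda\preceq2^{2R_p}I$, so
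$$\frac{\det(I+\Lambda\Sigma_{\mathcal L-l})}{\det(I+\Lambda)}\le1+(\lambda_l^\star-1)\,v^T(I+\Lambda)^{-1}\Lambda v\le2^{2\psi(\lambda_l^\star)}.$$
This proves (10). It remains to decide when $\lambda_l^\star\ge\lambda_l$ can hold for all $l$.

*Necessity.* Lemma 1 with $\mathcal S=\emptyset$ and $\mathcal T=\mathcal L$ gives $L-d<\sum_l1/(1+\sqrt{\lambda_l})$, which is (3).

With independent noises, normalize $Y_{\mathcal L}=HX+W$ with $W$ standard Gaussian, and let $P$ project onto the column space of $H$. By (1), there is $v\ne0$ such that $\lambda_l^\star=(\gamma+a)/(\gamma+b)$, where
$$\gamma=v^T\Sigma_\emptyset^{-1}v>0,\qquad a=(Hv)_l^2,\qquad b=\|Hv\|^2-a.$$
Since $a>b$, we get $\lambda_l^\star/(1+\lambda_l^\star)<a/(a+b)\le P_{ll}$. Summing over $l$ gives (4).

*Sufficiency.* If $d\ge L$, take $X$ standard Gaussian and $Y_l=X_l+\epsilon W_l$ with $\epsilon$ small.

If $d<L$, choose numbers $\tau_l<1$ with sum $d$, each larger than the corresponding term of (3), respectively (4). By Horn's theorem [16], any numbers in $[0,1]$ with integer sum $d$ form the diagonal of an orthogonal projection of rank $d$. Let $P=HH^T$ be such a projection for the $\tau_l$, with $H^TH=I_d$ and rows $h_l^T$.

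Let $X\sim\mathcal N(0,\sigma^2I)$ and $Y_{\mathcal L}=HX+W$, where $W$ is independent of $X$ with covariance $I-P+\epsilon P$. The inverse of this covariance is $I-P+P/\epsilon$, and block inversion gives
$$J_{\{l\}}=\frac{h_lh_l^T}{1-\tau_l+\epsilon\tau_l},\qquad J_{\mathcal L-l}=\frac I\epsilon-\frac{h_lh_l^T}{\epsilon(\tau_l+\epsilon(1-\tau_l))}.$$
The vector $h_l$ is an eigenvector of both matrices. By (1),
$$\liminf_{\sigma\to\infty}\lambda_l^\star\ge\frac{\tau_l}{1-\tau_l}\cdot\frac{\tau_l+\epsilon(1-\tau_l)}{1-\tau_l+\epsilon\tau_l}.$$
Under (3), the right-hand side exceeds $\lambda_l$ for small $\epsilon$. Under (4), it does so for $\epsilon=1$, where the noises are independent. ∎

## Appendix C: Proof of Lemma 5

The lemma is in the spirit of Tuza's bounds on the number of points of a set-pair system [17]. We use Bollobás's inequality [18]: if finite sets satisfy $A_i\cap B_{i'}=\emptyset$ exactly when $i=i'$, then $\sum_i\binom{|A_i|+|B_i|}{|A_i|}^{-1}\le1$.

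Let $\mathcal H\triangleq\{l:k_l\le j\}$. For $l\in\mathcal H$, fix $\mathcal A_l\in\mathbb A$ and $\mathcal B_l\in\mathbb B$ whose intersection is $\{l\}$ and whose union $\mathcal C_l$ has at most $j$ elements. For $\mathcal G\subseteq\mathcal H$, the *load* of $x\in\mathcal G$ is the number of $l\in\mathcal G$ with $x\in\mathcal C_l$. It is at least $1$.

Suppose that all loads in $\mathcal G$ are at most $b$. For $t\in\llbracket1,j\rrbracket$, let $\mathcal G_t\triangleq\{l\in\mathcal G:|\mathcal C_l\cap\mathcal G|=t\}$. A greedy choice gives at least $|\mathcal G_t|/(bt)$ indices in $\mathcal G_t$ whose sets $\mathcal C_l\cap\mathcal G$ are pairwise disjoint.

For distinct chosen indices $l,l'$, the non-empty set $\mathcal A_l\cap\mathcal B_{l'}$ avoids $\mathcal G$. The chosen pairs $(\mathcal A_l\setminus\mathcal G,\mathcal B_l\setminus\mathcal G)$ therefore satisfy the hypothesis of Bollobás's inequality, and
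$$|\mathcal G_t|\le bt\,\beta_{j-t}\le bt\,(2/3)^{t-1}\beta_j.$$
Since $\sum_{t\ge1}t^3(2/3)^{t-1}=333$, the Cauchy–Schwarz inequality bounds the total load by
$$\sum_tt|\mathcal G_t|\le\sqrt{333\,b\,\beta_j|\mathcal H|}.$$
Thus at most $2\sqrt{333\beta_j|\mathcal H|/b}$ elements have load above $b/2$. Deleting them leaves a set with all loads at most $b/2$.

Start from $\mathcal G=\mathcal H$ with $b$ a large power of two, and repeat. The step with $b=1$ deletes every remaining element, so
$$|\mathcal H|\le2\sqrt{333\beta_j|\mathcal H|}\sum_{i\ge0}2^{-i/2}\le128\sqrt{\beta_j|\mathcal H|}.\qquad∎$$

## Appendix D: Proof of Lemma 6

Nearly flat orthogonal matrices were studied in [19]. Here we also need symmetry and a prescribed diagonal. We shrink a Paley matrix to order $L$ and then rotate it slightly. Let $\delta\triangleq L^{-1/2}\log^{-2}L$.

*Step 1: Initial matrix.* The number of primes $p\equiv1\pmod4$ up to $x$ is $\frac12\operatorname{li}(x)+O(x/\log^8x)$ [20]. Hence there is such a prime with
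$$r\triangleq p+1-L\in[L/\log^6L,\ 2L/\log^6L].$$
Paley's construction [21] gives a symmetric orthogonal matrix of order $p+1$ with zero diagonal and all other entries $\pm p^{-1/2}$.

*Step 2: Deleting an index.* For a symmetric orthogonal matrix with last diagonal entry $|x|<1$, and a sign $s\in\{\pm1\}$, consider the operation
$$\begin{pmatrix}R&v\\v^T&x\end{pmatrix}\longmapsto R+\frac{vv^T}{s-x}.\tag{11}$$
Orthogonality gives $Rv=-xv$, $\|v\|^2=1-x^2$, and $R^2=I-vv^T$. The new matrix thus has eigenvalue $s$ on $v$ and is an involution on $v^\perp$. It is symmetric and orthogonal, and its trace is the old trace plus $s$.

While all entries are at most $2/\sqrt L$ in absolute value, (11) changes each surviving entry by at most $5/L$. If $s$ is drawn with probability $(1-sx)/2$, this change has mean zero. This random step corresponds to conditioning a determinantal measure on one element [22].

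*Step 3: Reaching order $L$.* Let $r'\triangleq\lceil4\delta L\rceil<r$, and perform $r-r'$ random steps. Freeze an entry when it is deleted, and freeze all entries once any of them has moved by more than $\delta$. Each entry is then a martingale with increments at most $5/L$. By Azuma's inequality, some entry moves by more than $\delta$ with probability at most
$$2(p+1)^2\exp\left(-\frac{\delta^2L^2}{50r}\right)\le8L^2\exp\left(-\frac{\log^2L}{100}\right)<1.$$
Fix an outcome in which this does not happen. The resulting matrix has order $L+r'$. Its trace has the parity of $L+r'$ and absolute value at most $2\delta L$.

Since $|\sum_lq_l|\le2\log L$, we can choose the signs of the last $r'$ steps so that the final trace is $\sum_lq_l$. These steps move each entry by at most $5r'/L=O(\delta)$, so all entries stay below $2/\sqrt L$ in absolute value. We obtain a symmetric orthogonal matrix $\widetilde Q$ of order $L$ with the required trace and
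$$\widetilde Q_{ll}=O(\delta),\qquad|\widetilde Q_{lj}|=L^{-1/2}+O(\delta)\quad(l\ne j).$$

*Step 4: Correcting the diagonal.* The numbers $b_l\triangleq q_l-\widetilde Q_{ll}$ are $O(\delta)$ and sum to zero. The Laplacian system
$$2\sum_j\widetilde Q_{lj}^2(w_l-w_j)=b_l,\qquad l\in\mathcal L,\tag{12}$$
has weights $\widetilde Q_{lj}^2\ge1/(2L)$ for $l\ne j$, so it has a solution with $\sum_lw_l=0$. At an index where $w_l$ is largest, (12) gives $b_l\ge\frac1L\sum_j(w_l-w_j)=w_l$. Together with the same argument at the smallest $w_l$, this shows that $\max_l|w_l|=O(\delta)$.

Let $\Omega\triangleq\operatorname{diag}(w)$ and $F\triangleq\Omega\widetilde Q-\widetilde Q\Omega$. Then $F$ is skew-symmetric with $\|F\|=O(\delta)$. The matrix $Q\triangleq e^F\widetilde Qe^{-F}$ is symmetric and orthogonal, has the required trace, and satisfies
$$Q=\widetilde Q+2(\Omega-\widetilde Q\Omega\widetilde Q)+O(\delta^2)$$
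in operator norm. By (12), $Q_{ll}=q_l+O(\delta^2)$. Also $|Q_{lj}|=L^{-1/2}+O(\delta)$ for $l\ne j$. Since $\delta^2=o(1/L)$ and $\delta\sqrt L=o(1/\log L)$, the lemma follows. ∎

## References

[1] A. Shamir, "How to share a secret," *Commun. ACM*, 1979.

[2] G. R. Blakley, "Safeguarding cryptographic keys," *Proc. AFIPS National Computer Conference*, 1979.

[3] S. Zou, Y. Liang, L. Lai, and S. Shamai, "An information theoretic approach to secret sharing," arXiv:1404.6474.

[4] V. Rana, R. A. Chou, and H. Kwon, "Secret sharing from correlated Gaussian random variables and public communication," arXiv:2010.07536.

[5] H. ZivariFard and R. A. Chou, "Secure source coding resilient against compromised users via an access structure," arXiv:2407.20901.

[6] D. Miller and R. A. Chou, "Secret sharing with additive access structures from correlated random variables," arXiv:2601.09640.

[7] A. Khisti and G. W. Wornell, "Secure transmission with multiple antennas I: The MISOME wiretap channel," *IEEE Trans. Inf. Theory*, 2010.

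[8] G. Geraci, R. Couillet, J. Yuan, M. Debbah, and I. B. Collings, "Large system analysis of linear precoding in MISO broadcast channels with confidential messages," arXiv:1304.5850.

[9] S. Watanabe and Y. Oohama, "Secret key agreement from vector Gaussian sources by rate limited public communication," arXiv:1009.5760.

[10] L. Rónyai, L. Babai, and M. K. Ganapathy, "On the number of zero-patterns of a sequence of polynomials," *J. Amer. Math. Soc.*, 2001.

[11] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, 1968.

[12] N. Alon, "Tools from higher algebra," in *Handbook of Combinatorics*, 1995.

[13] I. Wegener, "The critical complexity of all (monotone) Boolean functions and monotone graph properties," *Information and Control*, 1985.

[14] D. Haussler and E. Welzl, "$\epsilon$-nets and simplex range queries," *Discrete Comput. Geom.*, 1987.

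[15] J. Benaloh and J. Leichter, "Generalized secret sharing and monotone functions," *Proc. CRYPTO*, 1988.

[16] A. Horn, "Doubly stochastic matrices and the diagonal of a rotation matrix," *Amer. J. Math.*, 1954.

[17] Z. Tuza, "Critical hypergraphs and intersecting set-pair systems," *J. Combin. Theory Ser. B*, 1985.

[18] B. Bollobás, "On generalized graphs," *Acta Math. Acad. Sci. Hungar.*, 1965.

[19] P. Jaming and M. Matolcsi, "On the existence of flat orthogonal matrices," *Acta Math. Hungar.*, 2015.

[20] H. Davenport, *Multiplicative Number Theory*, 3rd ed., Springer, 2000.

[21] R. E. A. C. Paley, "On orthogonal matrices," *J. Math. and Phys.*, 1933.

[22] R. Lyons, "Determinantal probability measures," *Publ. Math. IHÉS*, 2003.
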